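\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\def\I{\mathcal{I}}

\begin{document}
\title{Stationary Pricing and Admission on a Single Channel:\\ Exact Optimality and a Tight One-Half Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator sells one channel for $N$ time slots to secondary users of different types. Each type needs a fixed number of consecutive slots, at most $M$, and must finish by slot $N$. Demand functions do not change over time, and requests are independent across types and slots. For two types occupying one and two slots, Jiang, Duan, and Huang gave sufficient conditions on fixed prices under which a stationary admission policy is optimal. We give necessary and sufficient conditions in closed form for occupancies $1$ and $M$. For any number of types, we show that a stationary policy that is optimal for all horizons up to $2M-1$ is optimal for every horizon. Our main result needs no condition on the parameters: for any horizon, number of types, and occupancies, some randomized stationary policy earns at least half the revenue of optimal dynamic pricing and admission. Under linear demand, deterministic static prices and heavy-priority admission suffice. The constant $1/2$ is best possible even with two types, both for fixed prices and for linear demands with arbitrary intercepts.
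\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{spectrum} database knows in advance when a licensed channel will be vacant, and its operator can sell the vacant period to secondary users (SUs). These users arrive at random, need the channel for different lengths of time, and must leave before the licensee returns. Jiang, Duan, and Huang \cite{JDH} modeled the operator's pricing and admission problem as a finite-horizon dynamic program. Its solution generally changes from slot to slot, so they asked when a \emph{stationary} policy, which uses one rule throughout, does equally well. Their Theorem~1 treats two SU types with occupancies $1$ and $2$, and gives three ranges of the price ratio in which a stationary policy is optimal. It gives no guarantee outside these ranges.

Two difficulties arise in going further. First, the deadline affects the types differently. A long request fits only near the start of the horizon, so the optimal policy may reserve the channel early and fill it later. A stationary policy cannot do this. Second, when occupancies are comparable to the horizon, the operator faces a packing problem, and steady-state revenue rates say little about the revenue actually collected.

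We address both difficulties in the single-channel model of \cite{JDH}, with time-invariant demand functions and independent requests. Let $N$ be the horizon and $M$ the largest occupancy. Our results are the following.
\begin{itemize}
\item \emph{Exact optimality of stationary policies.} For any number of types, optimality for all horizons up to $2M-1$ implies optimality for every horizon, and $2M-1$ cannot be reduced. For occupancies $1$ and $M$ at fixed prices, this yields the exact optimality region in closed form (Theorem~\ref{thm:exact}). The case $M=2$ gives \cite[Theorem~1]{JDH} and, for $N\ge3$, its converse.
\item \emph{A guarantee for all system parameters.} Some randomized stationary policy, tuned to $N$, always earns at least half the revenue of optimal dynamic pricing and admission (Theorem~\ref{thm:half}). Under linear demand the policy is deterministic. It admits the longest request, and its prices are explicit functions of one scalar.
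\item \emph{A matching upper bound.} No constant above $1/2$ is possible for any stationary policy, even with two types. This holds for fixed prices and for linear demands with arbitrary intercepts (Theorem~\ref{thm:tight}).
\end{itemize}
The main technical step is Lemma~\ref{lem:access}. It shows that one constraint on the total time for which the channel is blocked protects every type at once, however early that type stops fitting.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:exact} treats exact optimality, and Section~\ref{sec:half} presents the one-half guarantee. Section~\ref{sec:ext} extends it to correlated requests at fixed prices. Section~\ref{sec:compare} considers long horizons, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

The closest work is \cite{JDH}, from which we take the model and the three two-type admission policies. For longer occupancies and more types, its Propositions~6 and~8 describe thresholds implicitly, through an optimization over all slots. Boodaghians \emph{et al.} \cite{BFLMM} compute optimal time-dependent prices for a related single-server model. Neither paper proves a worst-case ratio between stationary and dynamic policies over a finite horizon.

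Guarantees for static prices on reusable resources mostly concern the long-run average. For one server, the admission problem goes back to Lippman and Ross \cite{LR}. Kash \emph{et al.} \cite{KKS} show that a single price per time step earns half of the offline welfare in steady state. For loss systems, Levi and Radovanovi\'c \cite{LRad} analyze static admission, and Besbes \emph{et al.} \cite{BES} and Elmachtoub and Shi \cite{ES} prove a $15/19$ guarantee for static pricing under regular valuations. A tight guarantee for vehicle sharing networks appears in \cite{ES2}. With a single unit, static pricing loses nothing in the long-run average \cite{ES}. The loss that we determine is therefore due entirely to the finite horizon.

For finite horizons, Dickerson \emph{et al.} \cite{DSSX} and Rusmevichientong \emph{et al.} \cite{RST} obtain ratios $1/2-\epsilon$ and $1/2$ in more general models of reusable resources. Their policies depend on time, through acceptance probabilities or value approximations. Ma \emph{et al.} \cite{MSZ} study prices fixed in advance for inventory that is not reusable. We know of no earlier constant guarantee for a time-independent rule when occupancies are arbitrary and service must end by a deadline.

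Some of our tools are standard. Splitting the objective into a threshold part and a surplus part comes from prophet inequalities \cite{SC,FGL}. Charging an opportunity cost proportional to duration appears in \cite{LR,KKS}. The averaging step in Theorem~\ref{thm:exact} is in the spirit of Odoni's bounds for value iteration \cite{Odoni}.

\section{System Model and Problem Formulation}\label{sec:model}

One channel is available in slots $1,\dots,N$. The set $\I$ of SU types is a set of positive integers with $M=\max\I\le N$, and a type-$i$ SU occupies $i$ consecutive slots. Its request \emph{fits} in slot $n$ if
\[
n\le T_i:=N-i+1 .
\]
Type $i$ has a nonempty compact set $\mathcal P_i\subseteq[0,\bar r]$ of allowed prices and a continuous demand function $p_i:\mathcal P_i\to[0,1]$.

A slot is \emph{blocked} if an SU admitted in an earlier slot still occupies it, and \emph{free} otherwise. In a free slot the operator posts prices $r_i\in\mathcal P_i$. Given the prices and the past, each type $i$ requests independently with probability $p_i(r_i)$. The operator admits at most one fitting request and collects its price. The other requests are lost.

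Two cases are of particular interest.
\begin{itemize}
\item \emph{Fixed prices:} each $\mathcal P_i$ is a single point. This is Problem P1 of \cite{JDH}.
\item \emph{Linear demand:} $p_i(r)=\alpha_i(1-k_ir)$ on $[0,1/k_i]$, with $0<\alpha_i\le1$. Problem P2 of \cite{JDH} has $\alpha_i=1$.
\end{itemize}
Let $V_t$ be the optimal expected revenue over all nonanticipating policies when the channel is free and $t$ slots remain, with $V_0=0$.

\begin{definition}[Stationary Policy]
A \emph{rule} draws a price vector from a fixed distribution. It then admits one fitting request or none, according to a fixed randomized function of the prices and the set of fitting requests. A \emph{stationary policy} applies the same rule $\sigma$ in every free slot. Its expected revenue over $t$ slots is $W_t^\sigma$, and $W_N^*=\sup_\sigma W_N^\sigma$.
\end{definition}

The rule may be chosen with knowledge of $N$, but it does not see the slot index. As in \cite{JDH}, requests that cannot finish are discarded. A \emph{priority list} is an ordered subset of $\I$, and it admits the first listed type that has a fitting request.

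For any policy, let $d_n$ be the probability that slot $n$ is free. Let $h_j(n)$ be the probability that type $j$ is admitted in slot $n$, and let $y_j=\sum_nh_j(n)$. The expected number of blocked slots is
\begin{equation}\label{eq:B}
B=\sum_{j\in\I}(j-1)y_j=N-\sum_{n=1}^Nd_n .
\end{equation}
Each free slot starts a \emph{step}, which has length $j$ if type $j$ is admitted and length $1$ if nobody is. The steps partition the horizon. For a rule $\sigma$ applied in a slot where all types fit, we write $\rho(\sigma)$ for the expected payment and $f_k(\sigma)$ for the probability that the step has length $k$.

\section{Exact Optimality of Stationary Policies}\label{sec:exact}

We call $\sigma$ \emph{optimal up to $N$} if $W_t^\sigma=V_t$ for all $t\le N$. When $\I=\{1,M\}$, we use the subscripts $l$ and $h$ for the light and the heavy type. The Heavy-Priority, Light-Priority, and Light-Dominant policies of \cite{JDH} are then the lists $(M,1)$, $(1,M)$, and $(1)$.

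\begin{theorem}\label{thm:exact}
(a) For any set of types, a stationary policy that is optimal up to $2M-1$ is optimal for every horizon.

(b) Let $\I=\{1,M\}$ with $2\le M\le N$. Fix prices $r_l,r_h>0$ with $0<p_l,p_h<1$, and put
\[
\theta=Mp_l+\frac{1-p_l}{(1-p_h)^{\min\{M-1,\,N-M\}}}.
\]
Then the following hold for horizon $N$.
\begin{itemize}
\item Heavy-Priority is optimal if and only if $r_h/r_l\ge\theta$.
\item Light-Priority is optimal if and only if $(M-1)p_l\le r_h/r_l\le1+(M-1)p_l$.
\item Light-Dominant is optimal if and only if $r_h/r_l\le(M-1)p_l$.
\item If $1+(M-1)p_l<r_h/r_l<\theta$, then no stationary policy, randomized or not, is optimal.
\end{itemize}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. The threshold $\theta$ is strictly larger at $N=2M-1$ than at $N=2M-2$, so the number $2M-1$ in part (a) cannot be reduced. Also, for $N\ge2M-1$ and fixed $p_l,p_h$, the threshold grows exponentially in $M$. The range in which no stationary policy is optimal thus becomes very wide, and we next bound the revenue that can be lost there.

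\section{A Tight Guarantee for Stationary Policies}\label{sec:half}

We first bound $V_N$ from above. We then show that heavy-priority admission leaves enough opportunities for every type, and finally choose the prices.

\subsection{An Upper Bound on the Dynamic Revenue}

Charge a cost $\lambda\ge0$ for each blocked slot, and define
\begin{align}
\pi_i(\lambda)&=\max_{r\in\mathcal P_i}\;p_i(r)\big(r-\lambda(i-1)\big)^+,\notag\\
\Phi(\lambda,\Delta)&=\lambda(N-\Delta)+\sum_{i\in\I}\pi_i(\lambda)\min\{T_i,\Delta\},\label{eq:Phi}\\
U&=\max_{0\le\Delta\le N}\;\min_{0\le\lambda\le\bar r+1}\Phi(\lambda,\Delta).\notag
\end{align}
Here $\Delta$ stands for the expected number of free slots. The extrema exist by continuity.

\begin{lemma}[Revenue Bound]\label{lem:upper}
$V_N\le U$.
\end{lemma}

The short proof is in Appendix~\ref{app:half}.

\subsection{Access under Heavy-Priority Admission}

\begin{definition}[Heavy-Priority Offer Policy]
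An \emph{offer} to type $i$ is a price in $\mathcal P_i$ together with a status, open or closed. In each free slot, a \emph{heavy-priority offer policy} draws one offer for each type, independently and from fixed distributions. A type is a \emph{candidate} if its offer is open and it requests. The longest fitting candidate is admitted.
\end{definition}

Such a policy is stationary. If $q_j$ is the probability that type $j$ is a candidate, then for $n\le T_j$,
\begin{equation}\label{eq:h}
h_j(n)=d_n\,q_j\prod_{k>j,\;T_k\ge n}(1-q_k).
\end{equation}
We call a policy \emph{monotone} if, for every type $j$, we have $h_j(n)=\omega_j(n)d_n$ on $1\le n\le T_j$ with $\omega_j$ nonnegative and nondecreasing. By \eqref{eq:h}, heavy-priority offer policies are monotone.

\begin{lemma}[Access Bound]\label{lem:access}
Consider a monotone policy and an integer $1\le i\le N$. Suppose that $e_1,\dots,e_N$ satisfy the following conditions.
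\begin{itemize}
\item[(A)] $0\le d_n-e_n\le\sum_{j>i}h_j(n)$ for all $n$.
\item[(B)] For every type $j\le i$, we have $h_j(n)=\nu_j(n)e_n$ on $1\le n\le T_j$, with $\nu_j$ nonnegative and nondecreasing.
\end{itemize}
Then
\[
\sum_{n=1}^{T_i}e_n\ \ge\ \tfrac12\min\{T_i,\;N-2B\}.
\]
\end{lemma}

We prove the lemma in Appendix~\ref{app:access}. For a heavy-priority offer policy, \eqref{eq:h} shows that both conditions hold for
\begin{equation}\label{eq:e}
e_n=d_n\prod_{k>i,\;T_k\ge n}(1-q_k).
\end{equation}
This is the probability that slot $n$ is free and is not taken by a type longer than $i$. We write $E_i=\sum_{n\le T_i}e_n$ for the expected number of such opportunities of type $i$. The lemma bounds $E_i$ through $B$ alone, although $B$ refers to the whole horizon and $T_i$ may be very small.

\subsection{Static Prices and the One-Half Guarantee}

Let $\Delta^*$ attain the maximum that defines $U$. Lemma~\ref{lem:access} suggests raising $\lambda$ until the policy blocks at most $(N-\Delta^*)/2$ slots on average. This leads to our main result.

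\begin{theorem}\label{thm:half}
For every instance of the model in Section~\ref{sec:model}, some heavy-priority offer policy, with at most two offers per type, earns at least $U/2$. In particular,
\[
W_N^*\ge V_N/2 .
\]
In the two special cases, the policy has the following form for some $\lambda\ge0$.
\begin{itemize}
\item Under linear demand, it posts the deterministic static prices
\begin{equation}\label{eq:prices}
r_i=\min\Big\{\frac1{k_i},\ \frac1{2k_i}+\frac{\lambda(i-1)}2\Big\}
\end{equation}
and admits the longest fitting request.
\item Under fixed prices, type $i$ is always open if $r_i>\lambda(i-1)$ and always closed if $r_i<\lambda(i-1)$. Randomization is used only at equality.
\end{itemize}
\end{theorem}

Appendix~\ref{app:half} gives the proof. Under linear demand the construction consists of two scalar problems. The value $\Delta^*$ maximizes a concave function, and $\lambda$ is either zero or a root of the continuous equation $B=(N-\Delta^*)/2$. The exact multi-type procedure of \cite{JDH}, by comparison, solves a pricing problem for each of $(|\I|+1)!$ priority orders in each slot.

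\subsection{Tightness}

\begin{theorem}\label{thm:tight}
For every $\epsilon>0$, there is a two-type instance with fixed prices, and a two-type instance with linear demand, for which $W_N^*\le(1/2+\epsilon)V_N$. Hence $\inf W_N^*/V_N=1/2$ in each of these two classes.
\end{theorem}

The instances, given in Appendix~\ref{app:tight}, combine a rare and valuable long type with an abundant short type. The dynamic policy first waits for the long type and then serves the short one, while a stationary policy must divide its time between them. The linear instance uses a small intercept $\alpha_i$ for the long type.

The same appendix shows that, at fixed prices, priority lists alone do not achieve Theorem~\ref{thm:half}.

\begin{proposition}\label{prop:lists}
For every $\epsilon>0$, there is a three-type instance with fixed prices in which every priority list earns at most $(6/13+\epsilon)V_N$.
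\end{proposition}

\section{Extension to Correlated Requests}\label{sec:ext}

At fixed prices, we need neither independence across types nor distinct occupancies. Consider finitely many classes $c$, with occupancies $\ell_c\le N$ and fixed prices $r_c\in[0,\bar r]$. The set of requesting classes has an arbitrary distribution and is independent and identically distributed across slots.

\begin{proposition}\label{prop:corr}
In this setting, some stationary policy that draws a priority list of classes afresh in each free slot earns at least $V_N/2$.
\end{proposition}

The proof, in Appendix~\ref{app:corr}, ranks the classes by $r_c-\lambda(\ell_c-1)$. The constant is again best possible, by Theorem~\ref{thm:tight}.

\section{Performance Comparison over Long Horizons}\label{sec:compare}

We return to the model of Section~\ref{sec:model}. When $M$ is small relative to $N$, the classical reward-rate argument \cite{LR} gives a better ratio than $1/2$. We include it for completeness and prove it in Appendix~\ref{app:long}.

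\begin{proposition}\label{prop:long}
Some deterministic static price vector, used with a priority list, earns at least $\big(1-\frac{M-1}N\big)V_N$.
\end{proposition}

Together with Theorem~\ref{thm:half}, this gives
\[
W_N^*\ge\max\Big\{\frac12,\ 1-\frac{M-1}N\Big\}\,V_N .
\]
For $N=100$, dynamic pricing can therefore improve on optimal static pricing by a fraction of at most $1/99$ when $M=2$, and at most $1/49$ when $M=3$. The simulations in \cite{JDH} report improvements above $30\%$ for $N=100$ and $M=2$. In the model as stated, these cannot be the gap between the two optima.

\section{Conclusion and Future Work}\label{sec:conclusion}

For one channel with time-invariant demand and independent requests, the best stationary policy earns at least half of the dynamic optimum, and this constant is sharp. Whether a given stationary policy is optimal for all horizons is decided by the first $2M-1$ of them.

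We have not determined the best constant for linear demands with all intercepts equal to one. Our guarantee covers that family, but our upper bound does not. The sharp ratio as a function of $M/N$, and the case of several channels, also remain open.

\appendices

\section{Proof for Theorem \ref{thm:exact}}\label{app:exact}

\subsection{Proof for Part (a)}
Write $W_t=W_t^\sigma$. When $t\ge M$ slots remain, all types fit, so
\begin{equation}\label{eq:rec}
W_t=\rho(\sigma)+\sum_{k=1}^Mf_k(\sigma)W_{t-k},\qquad
V_t=\sup_\tau\Big\{\rho(\tau)+\sum_{k=1}^Mf_k(\tau)V_{t-k}\Big\},
\end{equation}
where $\tau$ ranges over all rules. For a rule $\tau$ and $t\ge M$, put
\[
G_\tau(t)=W_t-\rho(\tau)-\sum_{k=1}^Mf_k(\tau)W_{t-k}.
\]
By hypothesis, $G_\tau(t)\ge0$ for $M\le t\le2M-1$. For $t\ge2M$, every index of $W$ in this expression is at least $M$, so we may substitute the first equation of \eqref{eq:rec} into every term. The terms $\rho(\sigma)$ cancel, and we obtain
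\[
G_\tau(t)=\sum_{k=1}^Mf_k(\sigma)\,G_\tau(t-k).
\]
By induction, $G_\tau(t)\ge0$ for all $t\ge M$ and all $\tau$. A second induction, using the equation for $V_t$, gives $V_t\le W_t$ for all $t$. \hfill$\blacksquare$

\subsection{Proof for Part (b)}
Since $0<p_l,p_h<1$, under any policy each slot is free with positive probability, and each request pattern has positive probability. A stationary policy is therefore optimal for horizon $N$ if and only if it is optimal up to $N$. By part (a), this holds if and only if it is optimal up to $N'=\min\{N,2M-1\}$.

Each of the three lists has $W_t=V_t=tp_lr_l$ for $t<M$. For $t\ge M$, put $x_t=r_h+W_{t-M}-W_{t-1}$. Relative to admitting nobody, a light SU gains $r_l$ and a heavy SU gains $x_t$. By \eqref{eq:rec}, a list is optimal up to $N'$ exactly when the condition in the middle column below holds for $M\le t\le N'$:
\[
\begin{array}{l|c|c}
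 &\text{condition}&W_t-W_{t-1}-p_lr_l\\\hline
\text{Heavy-Priority}&x_t\ge r_l&p_h(x_t-p_lr_l)\\
\text{Light-Priority}&0\le x_t\le r_l&(1-p_l)p_hx_t\\
\text{Light-Dominant}&x_t\le0&0
\end{array}
\]
In all three cases $x_M=r_h-(M-1)p_lr_l$. For $M\le t\le2M-2$ we have $W_{t+1-M}-W_{t-M}=p_lr_l$, so $x_t-x_{t+1}$ equals the entry in the last column. Hence, for $0\le s\le M-1$, the value of $x_{M+s}$ under the three lists is, respectively,
\[
p_lr_l+(1-p_h)^s(r_h-Mp_lr_l),\qquad\big(1-(1-p_l)p_h\big)^sx_M,\qquad x_M .
\]
Imposing the conditions for $0\le s\le N'-M$ proves the first three items.

For the last item, consider Heavy-Priority. We have $x_M>r_l$, and there is a first $t\le N'$ with $x_t<r_l$. Since $W$ and $V$ agree below $t$, the numbers $x_M$ and $x_t$ are also the gains under optimal continuation. When both types request, every optimal policy must thus admit the heavy SU with $M$ slots left and the light SU with $t$ slots left. No stationary policy does both. \hfill$\blacksquare$

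\section{Proof for Lemma \ref{lem:access}}\label{app:access}

We begin with an auxiliary inequality.

\begin{lemma}\label{lem:tail}
Every monotone policy satisfies $(1-d_n)\sum_{s=n}^Nd_s\le B$ for $1\le n\le N$.
\end{lemma}
\begin{IEEEproof}
Put $D=\sum_{s=n}^Nd_s$. For a type $j$, let $m=j-1$, and let $P_j=\sum_{s=\max\{1,n-m\}}^{n-1}h_j(s)$ be the probability that type $j$ blocks slot $n$. Since $1-d_n=\sum_jP_j$, it suffices by \eqref{eq:B} to show that $P_jD\le my_j$.

If $n>T_j=N-m$, then $D\le m$ and $P_j\le y_j$. Otherwise, monotonicity gives $P_j\le m\omega_j(n)$ and $y_j\ge P_j+\omega_j(n)\sum_{s=n}^{N-m}d_s$. Therefore
\[
my_j\ge P_j\Big(m+\sum_{s=n}^{N-m}d_s\Big)\ge P_jD .
\]
\end{IEEEproof}

\subsection{Setup}
Write $T=T_i$ and
\[
C(w)=\sum_{n\le w}e_n,\qquad J=C(T),\qquad S=T-J,\qquad\beta=\frac N2-J .
\]
Suppose that Lemma~\ref{lem:access} fails. Then
\begin{equation}\label{eq:contra}
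J<S\qquad\text{and}\qquad0\le B<\beta .
\end{equation}
By (A), we have $0\le e_n\le1$. Also $e_n=d_n$ for $n\ge T$, because no type longer than $i$ fits in those slots. Put
\[
Y=\sum_{n=1}^N(d_n-e_n),\qquad z=J-Y,\qquad g=J+z .
\]
Condition (A) and \eqref{eq:B} give $0\le Y\le\sum_{j>i}y_j\le B/i$, and
\begin{equation}\label{eq:CN}
C(N)=N-B-Y>\beta+g .
\end{equation}
Consequently,
\begin{equation}\label{eq:C}
C(N-m)\ge\max\{J,\ \beta+g-m\}\qquad(0\le m\le i-1).
\end{equation}

Since $J\ge C(N)-(i-1)$, inequality \eqref{eq:CN} gives $i-1+Y>N/2$. If $i\le N/2$, we would have $i-1+Y\le i-1+N/(2i)\le N/2$. Hence $2i\ge N+1$, and so
\begin{equation}\label{eq:basic}
S\le T\le i,\qquad Y<\beta/i<1,\qquad J\ge e_1\ge1-Y>0 .
\end{equation}

We now attribute the missing opportunities $S=\sum_{n\le T}(1-e_n)$ to the types. Define
\[
A_j=\sum_{n\le T}h_j(n)\min\{j-1,T-n\}\quad(j\le i),\qquad A_j=Ty_j\quad(j>i).
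\]
An SU of type $j$ admitted in slot $n\le T$ blocks $\min\{j-1,T-n\}$ of the first $T$ slots. By (A), passing from $d$ to $e$ adds at most one to this count, and only when $j>i$. Thus $S\le\sum_jA_j$. We will show that every type satisfies
\begin{equation}\label{eq:charge}
\beta A_j\le S\,(j-1)\,y_j .
\end{equation}
Summing over $j$ then gives $\beta S\le SB$, which contradicts \eqref{eq:contra}.

\subsection{Types Longer than $i$}
Since $N<T+i$, we have
\[
Si-\beta T\ge(T-J)i-\Big(\frac{T+i}2-J\Big)T=(i-T)\Big(\frac T2-J\Big)\ge0 .
\]
For $j>i$, it follows that $\beta A_j=\beta Ty_j\le Siy_j\le S(j-1)y_j$.

\subsection{Types No Longer than $i$}
For $j=1$, both sides of \eqref{eq:charge} vanish. Let $2\le j\le i$, and put
\[
m=j-1,\qquad F=C(N-m),\qquad a=\sum_{n\le T}e_n\min\{m,T-n\}.
\]
On $1\le n\le N-m$, the function $\nu_j(n)$ is nondecreasing and $\min\{m,(T-n)^+\}$ is nonincreasing. Chebyshev's sum inequality with weights $e_n$ gives $A_jF\le ay_j$. Since $F\ge J>0$, it suffices to prove
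\begin{equation}\label{eq:goal}
mF\ge\beta a/S .
\end{equation}

We need an upper bound on $a$. Clearly $\sum_{n\le T}ne_n\ge J$. Since $n\ge C(n-1)+1$, we also have
\[
\sum_{n\le T}ne_n\ge\frac{J^2}2+\sum_{n\le T}\Big(e_n-\frac{e_n^2}2\Big)\ge\frac{J(J+1)}2 .
\]
Using $a\le TJ-\sum_{n\le T}ne_n$, we obtain
\begin{equation}\label{eq:a}
a\le J(S+\xi),\qquad\text{where }\xi=\min\Big\{J-1,\frac{J-1}2\Big\}.
\end{equation}

\emph{Case 1: $m\le g$.} Then $F\ge\beta$ by \eqref{eq:C}, and $a\le mJ\le mS$. This proves \eqref{eq:goal}.

\emph{Case 2: $m>g$, and either $J\le1$ or $\beta\le2S$.} We have $m\ge J$. Indeed, this is clear if $J\le1$, and otherwise $g>J$ because $Y<1$. We claim that
\[
mF\ge(\beta+z)J .
\]
If $m\ge\beta+z$, this follows from $F\ge J$. Otherwise, \eqref{eq:C} gives
\[
mF\ge m(\beta+z+J-m)=(\beta+z)J+(m-J)(\beta+z-m)\ge(\beta+z)J .
\]
By \eqref{eq:a}, it remains to check that $z\ge\beta\xi/S$. If $J\le1$, then \eqref{eq:basic} gives
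\[
-z=Y-J\le Y(1-J)\le\frac\beta S(1-J)=-\frac{\beta\xi}S .
\]
If $J>1$ and $\beta\le2S$, then $\beta\xi/S\le J-1\le z$.

\emph{Case 3: $m>g$, $J>1$, and $\beta>2S$.} Here $0<J-1<z\le J$. Put $\eta=J/(2S)<1/2$, and write $F=J+\kappa z$ with $\kappa\ge0$. By \eqref{eq:a}, we have $a/S\le J+\eta z$. It therefore suffices to prove
\begin{equation}\label{eq:goal3}
m(J+\kappa z)\ge\beta(J+\eta z).
\end{equation}
If $m\le\beta$, then $g<m\le\beta$ and \eqref{eq:C} give $mF\ge m(\beta+g-m)\ge\beta g=\beta(J+z)$, as needed. If $m>\beta$ and $\kappa\ge\eta$, then \eqref{eq:goal3} is immediate.

We are left with $\kappa<\eta$. For $T\le n\le N-m$, let $z_n=g-C(n)$. This sequence is nonincreasing and runs from $z$ to $(1-\kappa)z>0$. For $T<n\le N-m$, inequality \eqref{eq:CN} gives
\[
\sum_{s=n}^Nd_s=C(N)-C(n-1)\ge\beta+z_{n-1}.
\]
Lemma~\ref{lem:tail} now yields $(1-e_n)(\beta+z_{n-1})\le\beta$. Rearranging, and using $z_n=z_{n-1}-e_n$, we get
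\[
1\le e_n+\beta\frac{e_n}{z_{n-1}}\le e_n+\beta\ln\frac{z_{n-1}}{z_n}.
\]
We sum over $T<n\le N-m$. By convexity, $-\ln(1-\kappa)\le(2\ln2)\kappa\le3\kappa/2$ on $[0,1/2]$, so
\[
N-m-T\le\kappa z-\beta\ln(1-\kappa)\le\kappa J+\tfrac32\kappa\beta .
\]
Now substitute $N-T=2\beta+J-S$ and $J=2\eta S$, and use $S<\beta/2$:
\begin{align*}
m&\ge2\beta-\tfrac32\kappa\beta-S\big(1-2\eta(1-\kappa)\big)\\
&\ge\beta\Big(1+\eta-\kappa+\tfrac12-\kappa\big(\eta+\tfrac12\big)\Big)\ \ge\ \beta(1+\eta-\kappa).
\end{align*}
The last step uses $\kappa<\eta<1/2$. Finally, since $z\le J$,
\[
(1+\eta-\kappa)(J+\kappa z)\ge J+\kappa z+(\eta-\kappa)J\ge J+\eta z .
\]
This proves \eqref{eq:goal3}. Hence \eqref{eq:charge} holds for all types, and Lemma~\ref{lem:access} follows. \hfill$\blacksquare$

\section{Proofs for Lemma \ref{lem:upper} and Theorem \ref{thm:half}}\label{app:half}

\subsection{Proof for Lemma \ref{lem:upper}}
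Fix any policy and any $\lambda\ge0$, and let $\Delta=\sum_nd_n$. Split the payment of an admitted type-$i$ SU into $\lambda(i-1)$ and the surplus $r_i-\lambda(i-1)$. By \eqref{eq:B}, the first parts have expected total $\lambda(N-\Delta)$. Given the past and the prices, the expected surplus in a free slot $n$ is at most $\sum_{i:T_i\ge n}\pi_i(\lambda)$. The revenue is therefore at most
\[
\lambda(N-\Delta)+\sum_i\pi_i(\lambda)\sum_{n\le T_i}d_n\le\Phi(\lambda,\Delta).
\]
As $\Delta$ does not depend on $\lambda$, the revenue is at most $U$. \hfill$\blacksquare$

\subsection{Proof for Theorem \ref{thm:half}}
An offer to type $i$ with price $r$ has candidate probability $q=p_i(r)$ if it is open and $q=0$ if it is closed. Call the offer \emph{$\lambda$-optimal} if $q\,(r-\lambda(i-1))$ takes its largest possible value, which is $\pi_i(\lambda)$. Let $Q_i(\lambda)$ be the set of candidate probabilities of lotteries over at most two $\lambda$-optimal offers. This is a nonempty interval. Put $Q(\lambda)=\prod_iQ_i(\lambda)$. The sets of offers are compact and all functions involved are continuous, so the set
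\[
\{(\lambda,q):0\le\lambda\le\bar r+1,\ q\in Q(\lambda)\}
\]
is compact. Under a heavy-priority offer policy, the expected number of blocked slots is a polynomial $B(q)$ in the candidate probabilities.

Let $B_0=(N-\Delta^*)/2$. We first find $\lambda$ and $q\in Q(\lambda)$ with
\begin{equation}\label{eq:slack}
B(q)\le B_0\qquad\text{and}\qquad\lambda B(q)=\lambda B_0 .
\end{equation}
At $\lambda=\bar r+1$ we have $Q_i(\lambda)=\{0\}$ for all $i\ge2$, and so $B=0$. By compactness, there is a least $\lambda$ for which some $q\in Q(\lambda)$ has $B(q)\le B_0$. If this $\lambda$ is zero, then \eqref{eq:slack} holds. Otherwise, choose $\lambda_s\uparrow\lambda$ with $\lambda_s<\lambda$, and $q^{(s)}\in Q(\lambda_s)$. Then $B(q^{(s)})>B_0$, so a limit point $q'\in Q(\lambda)$ satisfies $B(q')\ge B_0$. The segment from $q$ to $q'$ lies in $Q(\lambda)$ and contains a point with $B=B_0$. This gives \eqref{eq:slack}.

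Use the corresponding lotteries. The offer and the request of type $i$ are independent of the past and of the longer types. Each opportunity counted by $E_i$ therefore yields expected surplus $\pi_i(\lambda)$ from type $i$. Since $N-2B(q)\ge\Delta^*$, Lemma~\ref{lem:access} applied to \eqref{eq:e} shows that the revenue is
\[
\lambda B(q)+\sum_i\pi_i(\lambda)E_i
\ \ge\ \frac{\lambda(N-\Delta^*)}2+\frac12\sum_i\pi_i(\lambda)\min\{T_i,\Delta^*\}
\ =\ \frac{\Phi(\lambda,\Delta^*)}2\ \ge\ \frac U2 .
\]

Consider linear demand. If $\lambda(i-1)<1/k_i$, the unique $\lambda$-optimal offer is open and has the price \eqref{eq:prices}. Otherwise every $\lambda$-optimal offer has candidate probability zero, and we may use the open offer with price $1/k_i$. Under fixed prices, the stated form follows directly from $\lambda$-optimality; the status of a type that never requests is immaterial. \hfill$\blacksquare$

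\section{Proofs for Theorem \ref{thm:tight} and Proposition \ref{prop:lists}}\label{app:tight}

\subsection{Proof for Theorem \ref{thm:tight}}
For an integer $K\ge2$, let $N=K^3$ and $T=K^2$. The light type occupies $K$ slots. The heavy type occupies $N-T+1$ slots, so it fits only in slots $1,\dots,T$. The two instances are
\begin{align*}
\text{fixed prices:}&\quad r_l=K^{-2},\quad p_l=1,\quad r_h=K,\quad p_h=K^{-3};\\
\text{linear demand:}&\quad p_l(r)=1-K^2r,\quad p_h(r)=K^{-3}\big(1-r/(4K)\big).
\end{align*}
We use only the following properties, which both instances have.
\begin{itemize}
\item The heavy request probability is at most $K^{-3}$, and $\max_rrp_h(r)=1/T$.
\item Every light price is at most $K^{-2}$. Some light price of at least $(1-K^{-1/2})K^{-2}$ has request probability $p\ge K^{-1/2}$.
\end{itemize}

\emph{A dynamic policy.} In slots $1,\dots,T$, admit only the heavy type, at the price that maximizes $rp_h(r)$. With probability at least $1-1/K$, it makes no request in these slots. Each of them is thus free with at least that probability, and they earn at least $1-1/K$ in total.

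If no heavy SU was admitted, serve the light type from then on, at the price in the second property. The steps that start in slots $T+1,\dots,N-K+1$ cover those slots. Each has mean length $1+(K-1)p$ and is an admission with probability $p$. The expected number of admissions is therefore at least
\[
\frac{(N-T-K)\,p}{1+(K-1)p}\ge\frac{K^3-K^2-K}{K+\sqrt K}.
\]
Their revenue is at least $1-o(1)$ as $K\to\infty$. Hence $V_N\ge2-o(1)$.

\emph{Stationary policies.} Fix a rule. Let $q$ be its probability of admitting a light SU in a free slot where only the light type fits, and put $\mu=1+(K-1)q$. In a free slot $n\le T$, the rule receives a different input only if the heavy type requests. It thus admits a light SU with probability at least $q-K^{-3}$.

Truncate every step at length $K$. The truncated steps that start in slots $1,\dots,T$ have total length at most $T+K$, and each has mean length at least $\mu-K^{-2}\ge(1-K^{-2})\mu$. The heavy revenue is therefore at most
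\[
\frac1T\sum_{n\le T}d_n\le\frac{1+1/K}{(1-K^{-2})\mu}=\frac K{(K-1)\mu}.
\]
At most $K$ light SUs are admitted in slots $1,\dots,T$, and they pay at most $1/K$ in total. The expected number of later free slots in which the light type fits is at most $N/\mu$, and these slots earn at most $K^{-2}qN/\mu=Kq/\mu$. Altogether,
\[
W_N^*\le\frac K{K-1}\cdot\frac{1+(K-1)q}\mu+\frac1K=\frac K{K-1}+\frac1K .
\]
Letting $K\to\infty$, and using Theorem~\ref{thm:half} for the lower bound, completes the proof. \hfill$\blacksquare$

\subsection{Proof for Proposition \ref{prop:lists}}
Let $N=8K-1$. Types $2K$ and $3K$ always request, at prices $2$ and $3$. Type $7K$ requests with probability $K^{-2}$ at price $6K$, and it fits only in slots $1,\dots,K$.

A dynamic policy waits for type $7K$. If that type has not requested by slot $K$, the policy admits types $2K$, $2K$, and $3K$ consecutively, starting in slot $K$. Hence $V_N\ge(1-1/K)(6+7)$.

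A list that contains neither short type earns at most $6$. Any other list admits an SU in slot $1$. With probability at most $K^{-2}$ this SU has type $7K$, and nothing fits after it. Otherwise, the first short type on the list is admitted repeatedly until $6K$ slots are used. This earns $6$, and nothing fits in the remaining $2K-1$ slots. Every list thus earns at most $6+6/K$, and we let $K\to\infty$. \hfill$\blacksquare$

\section{Proof for Proposition \ref{prop:corr}}\label{app:corr}

Call $r_c-\lambda(\ell_c-1)$ the \emph{index} of class $c$. Let $u_n(\lambda)$ be the expectation of the largest positive index among the requests that fit in slot $n$, taken as zero if there is none. This is nonincreasing in $n$. Put $u_{N+1}=0$, and redefine
\[
\pi_i(\lambda)=u_{T_i}(\lambda)-u_{T_i+1}(\lambda)\ge0\qquad(1\le i\le N),
\]
so that $u_n=\sum_{i:T_i\ge n}\pi_i$. Define $\Phi$, $U$, and $\Delta^*$ as in \eqref{eq:Phi}, summing over $1\le i\le N$. The expected surplus in a free slot $n$ is at most $u_n(\lambda)$, so the proof of Lemma~\ref{lem:upper} again gives $V_N\le U$.

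Call a list \emph{$\lambda$-greedy} if it is sorted by nonincreasing index, contains every class of positive index, and contains none of negative index. For each of the finitely many lists, this is a closed condition on $\lambda$. The lotteries over $\lambda$-greedy lists form a nonempty convex set. Moreover, $B$ is continuous in the lottery, and $B=0$ when $\lambda=\bar r+1$. The argument for \eqref{eq:slack} therefore gives a value $\lambda$ and a lottery over $\lambda$-greedy lists with $B\le B_0$ and $\lambda B=\lambda B_0$.

Group the classes into types by occupancy. As $n$ increases up to $T_j$, only classes longer than $j$ cease to fit. For a given list and set of requests, this cannot displace a winner of occupancy $j$. The policy is thus monotone. The proofs of Lemmas~\ref{lem:access} and~\ref{lem:tail} use no independence across types, and $e_n=d_n$ satisfies (A) and (B). It follows that $\sum_{n\le T_i}d_n\ge\frac12\min\{T_i,\Delta^*\}$ for every $i$. The revenue is
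\[
\lambda B+\sum_nd_nu_n(\lambda)=\lambda B+\sum_i\pi_i(\lambda)\sum_{n\le T_i}d_n\ge\frac{\Phi(\lambda,\Delta^*)}2\ge\frac{V_N}2 .
\]
\hfill$\blacksquare$

\section{Proof for Proposition \ref{prop:long}}\label{app:long}

Let $\mu(\sigma)=\sum_kkf_k(\sigma)$. Let $\gamma$ be the maximum of $\rho(\sigma)/\mu(\sigma)$ over deterministic price vectors and priority lists, which is attained by compactness. For given prices, $\rho-\gamma\mu$ is maximized over all admission functions by listing the types with $r_i-\gamma(i-1)>0$ in decreasing order of this quantity. Hence $\rho(\tau)\le\gamma\mu(\tau)$ for every rule $\tau$.

Given the past, any policy acts in a free slot as some rule that never selects a type too long to fit. The steps have total length $N$, so $V_N\le\gamma N$.

Under the maximizing stationary policy, all types fit in slots $1,\dots,N-M+1$. The steps that start in these slots have total length at least $N-M+1$, and the expected payment of each is $\gamma$ times its expected length. The revenue is therefore at least $\gamma(N-M+1)$. \hfill$\blacksquare$

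\end{document}
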